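# Matching the Integrality Gap for Segment Stabbing and Box Stabbing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the segment stabbing problem, horizontal and vertical segments must be met by as few horizontal and vertical lines as possible. More generally, axis-parallel boxes in a $d$-dimensional grid must each be met at least once by a cheapest set of grid hyperplanes, and the numbers of hyperplanes meeting a box in the various directions may be restricted. We give one algorithm, *FILL*, whose approximation guarantee equals the integrality gap of the natural LP for every fixed dimension and every fixed restriction of this kind. Under the Unique Games Conjecture, any better ratio is NP-hard. For segments in the plane with unit weights, we place the gap between $1.721$ and $20/11<1.819$. The previous bounds were $e/(e-1)\approx1.582$ and $1.935$. For boxes of dimension at most $k$ in $\mathbb R^d$, with or without weights, we show that the gap is $d/2+c\sqrt{kd}+O(k)$ for $1\le k\le d$, where $c=0.8116\ldots$ is explicit.

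# 1 Introduction.

An instance of the *weighted box stabbing problem* consists of a grid of axis-parallel hyperplanes in $\mathbb R^d$, $d\ge2$, with positive integral weights, and a family of axis-parallel boxes. Each box meets at least one hyperplane of each direction. We seek a minimum-weight set of hyperplanes that meets every box. All demands in this paper are thus equal to one.

Let $S\subseteq\{1,2,\dots,\infty\}^d$ be finite and nonempty. A box is an *$S$-box* if, for some $s\in S$, it meets at most $s_i$ hyperplanes of direction $i$ for every $i$. We write WBSP$(S)$ for the problem on $S$-boxes and BSP$(S)$ for its unit-weight version. The integrality gaps of their natural LP-relaxations are $\gamma_w(S)$ and $\gamma(S)$.

Rectangle stabbing is the case $S=\{(\infty,\infty)\}$, and interval stabbing is $S=\{(\infty,1)\}$. Let $S_{d,k}$ consist of the vectors with $k$ entries $\infty$ and $d-k$ entries $1$. It describes boxes of dimension at most $k$ in all axis-parallel orientations. In particular, $S_{2,1}$ gives the *segment stabbing problem*.

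**Motivation.** Kovaleva and Spieksma [9] analyse two algorithms, *ROUND* for rectangles and *STAB* for intervals. By separate constructions they find that the guarantees, $2$ and $e/(e-1)$, equal the integrality gaps. This raises two questions.

- *Is there a common reason for these equalities?* Such a reason could give an algorithm that attains the gap even where its value is unknown.
- *What does it cost to mix orientations?* *STAB* rounds the rows by a threshold and then optimizes the columns. When segments of both orientations are present, every line has to play both roles.

**Literature.** Approximation algorithms for stabbing by lines go back to Hassin and Megiddo [7]. Gaur et al. [5] obtain ratio 2 for rectangles. Their method gives $d$ for boxes, and Ben-David et al. [2] give a matching gap. The case $k=0$ is vertex cover in $d$-partite $d$-uniform hypergraphs. There the gap is $d/2$ (Lovász [11], Aharoni et al. [1]), and Guruswami et al. [6] prove matching hardness under Khot's Unique Games Conjecture (UGC) [8]. A proof of UGC has been announced in [12]. We keep it as an explicit hypothesis.

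The work closest to ours is that of Elbassioni and Ray [4]. They round with two random thresholds and prove $\gamma_w(S_{2,1})\le1.935$. They also report that their method of analysis cannot give less than $1.89$, even for unit weights, and that the best lower bound is the $e/(e-1)$ of [9]. Elbassioni, Gajjala and Ray [3] turn the gaps for squares, cubes and horizontal segments into hardness results, using [12] and the framework of Kumar et al. [10].

**Our results.** Algorithm *FILL* adds to the instance every $S$-box that the LP solution covers, and solves the enlarged instance exactly. We prove the following.

- For fixed $d$ and $S$, *FILL* achieves ratio $\gamma_w(S)$, and ratio $\gamma(S)$ for unit weights. Under UGC, any smaller ratio is NP-hard (Section 3). The hardness proof is an adaptation of the one in [3].
- For segments in the plane with unit weights, $1.721<\gamma(S_{2,1})\le20/11$ (Section 4). The upper bound passes the barrier of [4]. The lower bound shows, under UGC and $\mathrm P\ne\mathrm{NP}$, that two orientations are strictly harder than one.
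- For $1\le k\le d$, both $\gamma(S_{d,k})$ and $\gamma_w(S_{d,k})$ equal
$$\frac d2+c\sqrt{kd}+O(k),\qquad c=\frac{2+\sqrt2\,\ln(1+\sqrt2)}4,$$
with an absolute implied constant (Section 5). For segments in $\mathbb R^d$ this determines the gap up to an additive constant.

We do not determine the exact value in the plane.

# 2 Preliminaries.

Let $H_i$ be the ordered set of hyperplanes of direction $i$, and let $H=\bigcup_iH_i$. An *interval* is a nonempty set of consecutive members of some $H_i$. We identify a box with the tuple $(I_1,\dots,I_d)$ of intervals meeting it. For $x\in\mathbb R_+^H$ we call $x_h$ the *value* of $h$ and $x(I)=\sum_{h\in I}x_h$ the *mass* of $I$. The mass of a box is $\sum_ix(I_i)$. The LP-relaxation is

$$\text{minimize }\ wx\quad\text{subject to }\ \sum_{i=1}^dx(I_i)\ge1\ \text{ for every box},\qquad x\ge0.\tag{1}$$

We write $LP(\mathcal I)$ and $OPT(\mathcal I)$ for the fractional and integral optima of an instance $\mathcal I$. The integrality gap is the supremum of $OPT/LP$ over nonempty instances.

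For BSP$(S_{d,k})$ it makes no difference if all axis-parallel hyperplanes are allowed. Given geometric boxes, we may draw the grid through their vertices. Conversely, a grid instance can be drawn with integer vertices, and the coordinate of any stabbing hyperplane can then be rounded down.

We use two standard facts about a single direction. The first follows from the total unimodularity of interval matrices [13].

**Lemma 2.1.** *A minimum-weight set meeting a given family of intervals can be found in polynomial time. For unit weights, its size is the maximum number of pairwise disjoint members of the family.*

Lay half-open cells of lengths $x_h$, $h\in H_i$, consecutively on the real line. A *$\lambda$-sample* consists of the hyperplanes whose cells meet $\theta+\lambda\mathbb Z$, where $\theta$ is uniform in $[0,\lambda)$. The next lemma is immediate.

**Lemma 2.2.** *A $\lambda$-sample contains $h$ with probability $\min\{1,x_h/\lambda\}$, and meets every interval of mass at least $\lambda$.*

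Taking $\lambda=1/d$ in every direction gives $1\le\gamma(S)\le\gamma_w(S)\le d$.

# 3 The Algorithm *FILL*.

Throughout this section $d$ and $S$ are fixed. Subsection 3.1 shows that *FILL* attains the integrality gap, and Subsection 3.2 gives the matching hardness result.

## 3.1 An approximation result.

> 1. Compute an optimal solution $x$ of (1).
> 2. List all arrays $(\tau_{s,i})_{s\in S,\,1\le i\le d}$ in which $\tau_{s,i}$ is $-\infty$ or the mass of an interval of $H_i$, and $\sum_i\tau_{s,i}<1$ for every $s$.
> 3. For each array and each $i$, find a minimum-weight $Y_i\subseteq H_i$ that meets every interval $I\subseteq H_i$ satisfying $|I|\le s_i$ and $x(I)>\tau_{s,i}$ for some $s\in S$.
> 4. Return the cheapest of the sets $Y_1\cup\dots\cup Y_d$.

Figure 1: Algorithm *FILL*.

**Theorem 3.1.** *FILL runs in polynomial time and returns a feasible solution of weight at most $\gamma_w(S)\,LP(\mathcal I)$. For unit weights, the weight is at most $\gamma(S)\,LP(\mathcal I)$.*

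**Proof.** There are $|H|^{O(d|S|)}$ arrays, and Lemma 2.1 applies to Step 3.

Let $\mathcal I_x$ be the instance on the same weighted grid that consists of *all* $S$-boxes of mass at least 1. It contains $\mathcal I$. We claim that *FILL* returns an optimal solution of $\mathcal I_x$.

Consider an array from Step 2 and a box of $\mathcal I_x$ whose sizes are bounded by $s$. Since $\sum_i\tau_{s,i}<1$, some side has $x(I_i)>\tau_{s,i}$, and $Y_i$ meets it. Hence every candidate is feasible for $\mathcal I_x$.

Conversely, let $Y$ be optimal for $\mathcal I_x$. Let $\tau_{s,i}$ be the largest mass of an interval of $H_i$ that avoids $Y$ and has at most $s_i$ members, or $-\infty$ if there is none. If $\sum_i\tau_{s,i}\ge1$, the maximizing intervals would form a box of $\mathcal I_x$ missed by $Y$. So this array is listed in Step 2. Each $Y\cap H_i$ is feasible for its problem in Step 3, so the resulting candidate costs at most $w(Y)$. This proves the claim.

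Finally, $\mathcal I_x$ is an instance of the same problem as $\mathcal I$, and $x$ is feasible for it. Therefore $OPT(\mathcal I_x)\le\gamma_w(S)\,wx$, and $OPT(\mathcal I_x)\le\gamma(S)\,wx$ for unit weights. $\square$

*Remark 3.1.* For $S=\{(\infty,1)\}$, *FILL* is essentially *STAB* applied to $\mathcal I_x$. Kumar et al. [10] also bound a rounding algorithm by the gap of an auxiliary instance. They merge variables of nearly equal value, for constraints of bounded arity and with an additive error.

## 3.2 Tightness.

**Theorem 3.2.** *Assume UGC. It is NP-hard to approximate WBSP$(S)$ within any constant factor $\rho$ with $1\le\rho<\gamma_w(S)$. The same holds for BSP$(S)$ and $\gamma(S)$.*

We first state the result on which the proof relies. A *strict CSP* has variables with nonnegative rational weights summing to 1, a finite set of labels with nonnegative rational costs, and constraints. A constraint lists the allowed label tuples on a tuple of distinct variables. The optimum is the least weighted cost of a labeling that satisfies all constraints. A label is *absorbing* if every constraint allows every tuple containing it.

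A *local solution* gives each variable a rational distribution on labels, and each constraint a rational distribution on its allowed tuples with those marginals. Its value is the weighted expected cost. It is *connected* if the support of each constraint distribution is connected under changes of one coordinate.

**Theorem 3.3** (Kumar et al. [10], in the form of [3, Theorem 9]). *Assume UGC. Fix a strict CSP with an absorbing label, optimum $\kappa$, and a connected local solution of value $\ell<\kappa$. Let $0<\delta<(\kappa-\ell)/2$. It is NP-hard to distinguish strict CSPs of optimum at most $\ell+\delta$ from those of optimum at least $\kappa-\delta$. The hard CSPs have the same labels and costs as the fixed one. Their variables are copies of its variables, and each of their constraints applies one of its constraints to copies of the corresponding variables.*

**Proof of Theorem 3.2.** Fix an instance with $OPT/LP>\rho$, and a rational optimal solution $x\le1$ of (1). Form a strict CSP with one variable of weight $1/d$ for each direction. The labels are the sets $Y\subseteq H$, with cost $d\,w(Y)$. A box $(I_1,\dots,I_d)$ allows $(Y_1,\dots,Y_d)$ if $Y_i\cap I_i\neq\emptyset$ for some $i$. Then $\kappa=OPT$, and the label $H$ is absorbing.

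Give variable $i$ the distribution of a $1$-sample of $H_i$. For a given box, translate the $d$ rows of cells so that the cells of $I_1,\dots,I_d$ follow one another, and use the same $\theta$ in all directions. The marginals are unchanged. These cells have total length at least 1, so the sampled tuple is allowed.

Now replace each label independently by $H$ with a small rational probability $\eta>0$. Every supported tuple is then connected to $(H,\dots,H)$. We obtain a connected local solution of value $\ell\le LP+\eta\,d\,w(H)$. Choose $\eta$ and $\delta$ so that $\kappa-\delta>\rho(\ell+2\delta)$.

Take a CSP from Theorem 3.3, with $n$ variables of weights $p_v$ and with optimum $z$. Put $D=\lceil nd\,w(H)/\delta\rceil$. For each copy $v$ of variable $i$, place $\lfloor Dp_v\rfloor+1$ disjoint blocks in direction $i$ of a new grid, each block being a copy of $H_i$ with its weights. For each constraint, and each choice of one block for each of its variables, insert the corresponding box. This gives polynomially many $S$-boxes, and unit weights remain unit weights.

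The optimum $z'$ of the new instance satisfies
$$Dz/d\le z'\le Dz/d+n\,w(H)\le D(z+\delta)/d .$$
For the first inequality, label each variable by the selection made in its cheapest block. For the second, repeat an optimal label, restricted to $H_i$, in all blocks of its variable. A $\rho$-approximation of $z'$ therefore distinguishes the two cases of Theorem 3.3. $\square$

# 4 Segments in the Plane.

In this section all weights are 1. By Theorem 3.1, every upper bound on the gap is also a guarantee for *FILL*.

## 4.1 An approximation result.

**Theorem 4.1.** *We have $\gamma(S_{2,1})\le20/11$. Hence FILL is a $20/11$-approximation algorithm for segment stabbing with unit weights.*

For $u\in[11,22]$ put
$$a(u)=\max\{u,15\},\qquad A(u)=\min\{u,18\}+7 .$$
These functions satisfy
$$A(u)+a(33-u)=40.\tag{2}$$

**Lemma 4.2.** *Let $v_1,\dots,v_n\ge0$. Let $N(u)$ be the least size of a set of positions that contains every entry of value at least $a(u)$ and meets every interval of sum at least $A(u)$. Then*
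$$\int_{11}^{22}2N(u)\,du\le\sum_jv_j .$$

**Proof of Theorem 4.1.** Let $x$ be optimal for (1), and put $v=40x$. Draw $u$ uniformly from $[11,22]$. Select columns as in Lemma 4.2 with parameter $u$, and rows with parameter $33-u$.

A horizontal segment that is missed has $v$-mass less than $A(u)$ on its columns and less than $a(33-u)$ on its row. By (2), this contradicts the feasibility of $x$. The same holds for vertical segments. Both parameters are uniform on $[11,22]$, so the expected number of selected lines is at most $\frac1{22}\sum_hv_h=\frac{20}{11}LP$. $\square$

We prove Lemma 4.2 with a weighting argument of the kind used in bin packing. In contrast to [4], the small entries between two large ones pay jointly. The following inequality bounds their payment and is proved in the appendix.

**Lemma 4.3.** *Let $m\ge0$ and $p_1,p_2\in[15,22]$. For $u\in[11,22]$, let $g(u)$ be the maximum of*
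$$2j+\sum_{i:\,p_i<u}\min\Big\{1,\frac{l_i}{A(u)-p_i}\Big\}\tag{3}$$
*over integers $j\ge0$ and reals $l_1,l_2\ge0$ with $jA(u)+l_1+l_2\le m$. Then $\int_{11}^{22}g(u)\,du\le m$.*

**Proof of Lemma 4.2.** Call an entry *large* if it is at least 15. Deleting the large entries splits the sequence into *runs*. A large entry $p$ is *forced* if $p\ge u$, and *free* otherwise. The forced entries are exactly those of value at least $a(u)$.

Fix $u$. By Lemma 2.1 there are $N(u)$ disjoint intervals, each of which is a forced entry or has sum at least $A(u)$. If one of them contains a forced entry, shrink it to that entry. Each interval now distributes a charge of 2.

1. A forced entry charges 2 to itself.
2. An interval with at least two free entries charges 1 to each of two of them.
3. An interval with no large entry charges 2 to the run containing it.
4. An interval with exactly one free entry $p$ charges 1 to that entry. Let $l$ and $l'$ be its sums within the two adjacent runs, so that $l+l'\ge A(u)-p>0$. It charges $l/(l+l')$ and $l'/(l+l')$ to these runs.

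A large entry $p$ receives at most 2 when $u\le p$, and at most 1 otherwise. These bounds integrate to at most $11+(p-11)=p$.

Consider a run of sum $m$, and let $p_1,p_2$ be its neighbouring large entries. Set $p_i=22$ if that neighbour is absent or exceeds 22. Suppose the run contains $j$ intervals of type 3. At most one interval of type 4 enters from each side, and only when $p_i<u$. If it uses a sum $l_i$ of the run, it charges at most $\min\{1,l_i/(A(u)-p_i)\}$. By disjointness, $jA(u)+l_1+l_2\le m$. So the run receives at most $g(u)$, which integrates to at most $m$ by Lemma 4.3. Summing over the large entries and the runs proves the lemma. $\square$

## 4.2 A lower bound.

**Theorem 4.4.** *We have $\gamma(S_{2,1})>1.721$.*

We describe the instances in any dimension, since Section 5 uses them too. Let $\mu$ be a finite nonzero measure on $(0,X]$, where $X\le1$. Define
$$\varphi(x;a,A)=\begin{cases}1&\text{if }x>a,\\[2pt] \dfrac1{\lfloor A/x\rfloor+1}&\text{if }x\le a,\end{cases}\qquad C(a,A)=\int\varphi(x;a,A)\,d\mu(x).$$
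Call $(a_i,A_i)_{i=1}^d$ *admissible* if $0\le a_i\le\min\{A_i,X\}$ for all $i$, and
$$\sum_{i\in K}A_i+\sum_{i\notin K}a_i<1\quad\text{for every set $K$ of $k$ directions.}\tag{4}$$

**Lemma 4.5.** *Let $C^*$ be the infimum of $\sum_iC(a_i,A_i)$ over admissible tuples. Then*
$$\gamma(S_{d,k})\ge\frac{C^*}{d\int x\,d\mu}.$$

**Proof.** Write $|\mu|$ for the total measure. Fix positive integers $n$ and $r$, and let $\mu_j$ be the measure of $((j-1)X/r,\,jX/r]$. In each direction, for $j=1,\dots,r$, place a block of $\lfloor n\mu_j\rfloor$ consecutive hyperplanes of value $jX/r$. Append $\lceil dn|\mu|\rceil$ hyperplanes of value 0. Take all $S_{d,k}$-boxes of mass at least 1. Then
$$LP\le dn\Big(\int x\,d\mu+|\mu|/r\Big).$$

Let $Y$ be a feasible solution. If $Y$ contains a whole direction, then $|Y|\ge dn|\mu|\ge nC^*$. Otherwise, let $a_i$ be the largest value of a hyperplane in $H_i\setminus Y$, and let $A_i$ be the largest mass of an interval in $H_i\setminus Y$. Feasibility gives (4), so this tuple is admissible.

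Consider the block of value $\xi=jX/r$ in direction $i$. If $\xi>a_i$, it is contained in $Y$. In any case, $Y$ contains one of every $\lfloor A_i/\xi\rfloor+1$ consecutive members of the block. So $Y$ has at least $n\mu_j\varphi(\xi;a_i,A_i)-2$ members there. Since $\varphi$ is nondecreasing in $x$, we get $|Y|\ge nC^*-2dr$. Let $n\to\infty$ and then $r\to\infty$. $\square$

**Proof of Theorem 4.4.** Let $X=7/12$, and let $\nu$ be the measure with distribution function
$$W(t)=\begin{cases}0&0\le t<\frac14,\\[2pt] \frac2{1-t}+\frac45t-\frac{13}8&\frac14\le t<\frac12,\\[2pt] \frac2{1-t}-\frac45&\frac12\le t\le\frac7{12}.\end{cases}$$
This function is nondecreasing, and $W(X)=4$. Write $W^-$ for its left limit. Obtain $\mu$ from $\nu$ by adding an atom of measure $1/\xi$ at a small $\xi>0$. Then
$$\int x\,d\mu=1+4X-\int_0^XW(t)\,dt=\frac{597}{160}-2\ln\frac95<2.556 .$$

For an admissible tuple we have $A_1<1-a_2$. If $x\ge1/4$, then $\lfloor A_1/x\rfloor\le3$. Checking the possible values gives
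$$\varphi(x;a_1,A_1)\ge1-\tfrac12\mathbf 1[x\le a_1]-\tfrac16\mathbf 1[2x<1-a_2]-\tfrac1{12}\mathbf 1[3x<1-a_2].$$
The atom at $\xi$ contributes at least $1/(A_1+\xi)\ge1/(1-a_2)-6\xi$, since $a_2\le7/12$. Adding the corresponding bounds for direction 2, we obtain
$$C(a_1,A_1)+C(a_2,A_2)\ge8+\Delta(a_1)+\Delta(a_2)-12\xi,$$
where
$$\Delta(t)=\frac1{1-t}-\frac12W(t)-\frac16W^-\Big(\frac{1-t}2\Big)-\frac1{12}W^-\Big(\frac{1-t}3\Big).$$

We claim that $\Delta\ge2/5$ on $[0,X]$.

- On $[0,\frac14)$ the function is nondecreasing, and $\Delta(0)=1-\frac{111}{240}-\frac{197}{1440}=\frac{577}{1440}>\frac25$.
- On $[\frac14,\frac12)$ it equals $\frac{61}{60}-\frac t3-\frac2{3(1+t)}$. This expression is concave, with values $\frac25$ and $\frac{73}{180}$ at the endpoints.
- On $[\frac12,\frac7{12}]$ it equals $\frac25$.

Thus $C^*\ge8.8-12\xi$. Letting $\xi\to0$ in Lemma 4.5 gives $\gamma(S_{2,1})\ge4.4/2.556>1.721$. $\square$

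# 5 Boxes of Dimension $k$ in $\mathbb R^d$.

Let $1\le k\le d$ and $\varepsilon=\sqrt{2k/d}$. All implied constants below are absolute. If $\varepsilon>1/8$, then $d=O(k)$, and both theorems of this section follow from $1\le\gamma\le\gamma_w\le d$. So we assume $\varepsilon\le1/8$.

Both proofs use the function
$$q(u)=\sqrt{\tfrac12\big(u^2+(1-u)^2\big)},\qquad 0\le u\le1 .$$
It satisfies $q(u)=q(1-u)$, $\frac12\le q<1$ and $|q'|\le1$. Its integral is $Q=\frac14(\sqrt2+\ln(1+\sqrt2))$, so $d\varepsilon Q=c\sqrt{kd}$.

## 5.1 An approximation result.

**Theorem 5.1.** *We have $\gamma_w(S_{d,k})\le d/2+c\sqrt{kd}+O(k)$.*

**Proof.** Put
$$\lambda(u)=\frac{q(u)}\varepsilon,\qquad\beta(u)=\int_u^1\frac{dv}{\lambda(v)},\qquad\alpha(u)=\frac u{1-\beta(u)} .$$
Since $1/\lambda\le2\varepsilon$, we have $\alpha'=(1-\beta-u/\lambda)/(1-\beta)^2\ge1-2\varepsilon$. Thus $\alpha$ increases from 0 to 1.

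Let $x$ be feasible for (1), and let $R>0$. In direction $i$ we draw a parameter $u_i$, uniform on $[0,1]$. We select every $h\in H_i$ with $Rx_h\ge\alpha(u_i)$, together with a $(\lambda(u_i)/R)$-sample. If $Rx_h=\alpha(t)$ for some $t\in[0,1]$, then by Lemma 2.2 the probability of selecting $h$ is at most
$$t+\alpha(t)\beta(t)=\alpha(t)=Rx_h .$$
This bound is trivial if $Rx_h>1$. So the expected weight is at most $R\,wx$.

The selection is feasible provided that
$$\sum_i\alpha(u_i)+k\max_i\lambda(u_i)\le R,\tag{5}$$
because a missed box would then have mass less than 1. It remains to couple the $u_i$ so that (5) holds with $R$ as in the theorem.

Let $L(u)=\alpha(u)+\frac kd\lambda(u)=\alpha(u)+\frac\varepsilon2q(u)$. This function is strictly increasing. We have $\alpha(u)=u+u\beta(u)+O(\varepsilon^2)$, and by the symmetry of $q$,
$$\int_0^1u\beta(u)\,du=\frac\varepsilon2\int_0^1\frac{v^2}{q(v)}\,dv=\frac\varepsilon2\int_0^1\frac{v^2+(1-v)^2}{2q(v)}\,dv=\frac{\varepsilon Q}2 .$$
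Hence the mean of $L$ is $\bar L=\frac12+\varepsilon Q+O(\varepsilon^2)$. Put $f=L-\bar L$, so that $f(u)=u-\frac12+O(\varepsilon)$.

We use the classical decomposition of a centred distribution into centred two-point distributions. Let $u_0$ be the zero of $f$, and let $\Psi(u)=\int_{u_0}^uf$. Then $\Psi$ decreases on $[0,u_0]$, increases on $[u_0,1]$, and has $\Psi(0)=\Psi(1)$. Draw $u$ uniformly, and let $u^-<u_0<u^+$ be the two points at which $\Psi$ equals $\Psi(u)$. Given this pair, $u$ equals $u^\pm$ with probability proportional to $1/|f(u^\pm)|$. So the conditional probability $p$ of $u^+$ satisfies
$$pf(u^+)+(1-p)f(u^-)=0 .$$

Choose $J\in\{\lfloor pd\rfloor,\lceil pd\rceil\}$ with mean $pd$. Assign $u^+$ to a uniformly random set of $J$ directions, and $u^-$ to the others. Each $u_i$ has the distribution of $u$, and
$$\sum_if(u_i)=(J-pd)\big(f(u^+)-f(u^-)\big)\le f(1)-f(0)=1 .$$
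Moreover, $\int_{u^-}^{u^+}f=0$ implies $u^-+u^+=1+O(\varepsilon)$. Since $q$ is symmetric and $|q'|\le1$, this gives $|\lambda(u^+)-\lambda(u^-)|=O(1)$. The left-hand side of (5) is therefore at most
$$\sum_iL(u_i)+O(k)\le d\bar L+O(k)=\frac d2+c\sqrt{kd}+O(k).\qquad\square$$

## 5.2 Tightness.

**Theorem 5.2.** *We have $\gamma(S_{d,k})\ge d/2+c\sqrt{kd}-O(k)$.*

**Proof.** We apply Lemma 4.5 with $X=2/d$, and measure all values in units of $X$. In these units, let $\mu$ have density $1+\varepsilon q'(v)\ge1-\varepsilon$ on $(0,1]$. The denominator in Lemma 4.5 becomes
$$2\int v\,d\mu=1+2\varepsilon q(0)-2\varepsilon Q.\tag{6}$$

Take an admissible tuple. Let $K$ consist of $k$ directions with the largest differences $A_i-a_i$, and let $b$ be the smallest of these $k$ differences. Put
$$t=\frac12-\frac1d\sum_ia_i,\qquad T=t+\varepsilon^2,\qquad M=\frac1d\sum_iq(a_i)^2=t+\frac1d\sum_ia_i^2 .$$
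Condition (4) gives $\sum_ia_i+kb<d/2$. Hence $t>\varepsilon^2b/2\ge0$ and $b+2\le2T/\varepsilon^2$.

For $i\notin K$ and $v\le a_i$ we have $\varphi\ge v/(A_i+v)\ge v/(b+2)$. Therefore
$$C(a_i,A_i)\ge1-a_i+\varepsilon\big(q(0)-q(a_i)\big)+\frac{(1-\varepsilon)a_i^2}{2(b+2)} .$$
For $i\in K$ the same bound holds without its last term, which is at most $1/4$. The average of the $q(a_i)$ is at most $\sqrt M\le1$. Averaging over $i$ gives
$$\begin{aligned}\frac1d\sum_iC(a_i,A_i)&\ge\frac12+\varepsilon q(0)-\varepsilon\sqrt M+t+\frac{(1-\varepsilon)\varepsilon^2(M-t)}{4T}-\frac{\varepsilon^2}8\\&\ge\frac12+\varepsilon q(0)-\varepsilon\sqrt M+\Big[T+\frac{(1-\varepsilon)\varepsilon^2M}{4T}\Big]-2\varepsilon^2 .\end{aligned}$$
By the arithmetic-geometric mean inequality, the bracket is at least $\varepsilon\sqrt{(1-\varepsilon)M}\ge\varepsilon\sqrt M-\varepsilon^2$. Thus $C^*\ge d\big(\frac12+\varepsilon q(0)-3\varepsilon^2\big)$. Dividing by (6) gives $d/2+d\varepsilon Q-O(d\varepsilon^2)$, as required. $\square$

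*Remark 5.1.* The term $\sqrt{kd}$ is caused by mixing orientations. Suppose all boxes extend along the same $k$ directions. Take $(1/R)$-samples in those directions, and use the thresholds $u/R$ and $(1-u)/R$ alternately in the others, with $u$ uniform on $[0,1]$. This gives ratio $R=(d+k+1)/2$.

# 6 Conclusion

For every fixed $d$ and $S$, the instance formed by all $S$-boxes that a fractional solution covers can be solved exactly. As a result *FILL* attains the integrality gap, and under UGC it is NP-hard to do better. For $k$-dimensional boxes we determined this ratio up to $O(k)$.

In the plane its exact value remains open. It lies in $(1.721,\,20/11]$ for unit weights. The lower bound also holds for arbitrary weights. The proof of Lemma 4.2, however, moves charge between different lines and does not extend to that case, where the best upper bound remains the $1.935$ of [4].

# 7 Appendix.

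**Proof of Lemma 4.3.** Assume $p_1\le p_2$. Write $A=A(u)$ and $G=\int_{11}^{22}g(u)\,du$. For $u\le15$ we have $A=u+7\in[18,22]$ and $g=2\lfloor m/A\rfloor$. For $u>15$ we have $22<A\le25$.

Let $\sigma(u)$ equal $0$ for $u\le p_1$, $1/(A-p_1)$ for $p_1<u\le p_2$, and $1/(A-p_2)$ for $u>p_2$. For the maximizing $j$ in (3),
$$g(u)\le2j+\min\{2,\ \sigma(u)(m-jA)\}.\tag{7}$$

*Claim.* $\int_{11}^{22}\sigma(u)\,du\le1$.

Let $e=A(p_1)-p_1$, and note that $e\ge22-p_1$. The derivative of the integral with respect to $p_1$ is
$$-\frac1e+\int_{p_1}^{p_2}\frac{du}{(A-p_1)^2}\le-\frac1e+\frac{22-p_1}{e^2}\le0 .$$
So we may take $p_1=15$. Put $y=25-p_2$. If $p_2\le18$, then $\ln z\le z-1$ bounds the integral by
$$\ln\frac{17-y}7+\ln\frac y7+\frac4y\le\frac37+\frac47=1 .$$
If $p_2\ge18$, the integral is
$$\ln\frac{10}7+\frac{7-y}{10}+1-\frac3y\le\ln\frac{10}7+1.7-2\sqrt{0.3}<1 .$$
This proves the claim. The following three cases cover all $m\ge0$.

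*Case 1: $22r\le m\le18(r+1)$, with $r\in\{0,1,2\}$.* For $u>11$ we have $j\le r$. If $j<r$, then (7) gives $g\le2r$. If $j=r$, it gives $g\le2r+\sigma(u)(m-22r)$, because $A>22$ wherever $\sigma>0$. By the claim, $G\le22r+(m-22r)=m$.

*Case 2: $18r\le m\le22r$, with $r\in\{1,2\}$.* For $u>15$ we have $j\le r-1$, so $g\le2r$. For $u\le15$ we have $g\le2r$, and $g\le2r-2$ whenever $A>m/r$. Hence
$$G\le22r-2\Big(22-\frac mr\Big)=m-\Big(\frac2r-1\Big)(22r-m)\le m .$$

*Case 3: $m\ge54$.* If $p_i<u$, then $A/2<p_i<A$, and so
$$\min\Big\{1,\frac{l_i}{A-p_i}\Big\}\le\frac{2l_i}A+\frac{2p_i}A-1 .$$
It follows that $g\le2m/A+\sum_{i:\,p_i<u}(2p_i/A-1)$.

For $p\in[15,22]$ put $z=18-p$. On $[15,18]$ we have $1/A-1/25\le(18-u)/550$, and for $u\ge18$ we have $A=25$. Consequently
$$\int_p^{22}\Big(\frac{2p}A-1\Big)du\le\frac{(4+z)(11-2z)+z^2}{25}=\frac{44+3z-z^2}{25}\le1.85 .$$
Also $\int_{15}^{22}(2/A)\,du=2\ln\frac{25}{22}+\frac8{25}<0.576$. Therefore $G\le\Phi(m)+0.576m+3.7$, where
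$$\Phi(m)=2\int_{18}^{22}\Big\lfloor\frac mA\Big\rfloor dA=2\sum_{r\ge1}\min\Big\{4,\max\Big\{0,\frac mr-18\Big\}\Big\}.$$

It remains to show that $\Phi(m)\le0.424m-3.7$. For $m\ge176$ this follows from $\Phi(m)\le2m\ln\frac{11}9<0.402m$. The function $\Phi$ is convex between consecutive multiples of 22, so the following values settle the remaining range.

| $m$ | 54 | 66 | 88 | 110 | 132 | 154 |
|---|---|---|---|---|---|---|
| $\Phi(m)$ | $16$ | $24$ | $32$ | $40\frac23$ | $49\frac57$ | $58\frac12$ |
| $0.424m-3.7$ | $19.196$ | $24.284$ | $33.612$ | $42.94$ | $52.268$ | $61.596$ |

Thus $G\le m$ in all cases. $\square$
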